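\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\supp}{supp}

\title{Confidence Balls for Heavy-Tailed Data:\\ The Effective Sample Size in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence sets for the mean of a random vector whose covariance $\Sigma$ is finite but unknown. For real-valued data, Hammouda, Minsker and Ndaoud related the length of confidence intervals to an effective sample size $n\alpha$, and asked for the multivariate analogue. We impose their condition on one-dimensional projections and show that, for every dimension and every $\Sigma$, the optimal squared diameter at confidence $1-\delta$ is of order
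\[
\frac{\tr\Sigma}{n}+\frac{\|\Sigma\|_F\sqrt{\log(1/\delta)}+\|\Sigma\|\log(1/\delta)}{n\alpha}.
\]
Thus the trace term keeps the full sample size. The Frobenius term is unavoidable for heavy-tailed data and disappears for Gaussian data, and one ball is optimal in both cases. We also find the sharp constant in the truncation level that defines $\alpha$. The original definition lies exactly at the critical value, where bounded intervals do not exist, so our theorem corrects the univariate result as well as extending it.
\end{abstract}

\section{Introduction}

A finite second moment is enough to estimate a mean with Gaussian accuracy. This was shown for real-valued data in \cite{catoni,dllo}, among others. For i.i.d.\ vectors $X_1,\dots,X_n\in\R^d$ with mean $\mu$ and covariance $\Sigma$, Lugosi and Mendelson \cite{lm1} constructed an estimator such that, with probability at least $1-\delta$,
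\begin{equation}\label{eq:lm}
\|\wh\mu-\mu\|^2\le C\,\frac{\tr\Sigma+\|\Sigma\|\log(1/\delta)}{n}.
\end{equation}
The estimator does not use $\Sigma$, but the bound does, so \eqref{eq:lm} is not a confidence statement. By a theorem of Bahadur and Savage \cite{bs}, no bounded confidence set is valid for all laws with finite covariance. Our question is how small a confidence set can be when only a known fraction $\alpha$ of the variance in each direction is guaranteed to be visible in the sample.

Hammouda, Minsker and Ndaoud \cite{hmn} formalized this fraction for $d=1$ through a truncated second moment. Their main theorem gives $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$ as the optimal length of an interval, and they leave the extension to $\R^d$ open. There are two natural guesses: replace $n$ by $n\alpha$ in both terms of \eqref{eq:lm}, or in the second term only. We show that both are wrong by unbounded factors. The correct guide is the finer inequality \cite{laurent}
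\begin{equation}\label{eq:gauss}
\|\bar X_n-\mu\|^2\le \frac{\tr\Sigma}{n}+\frac{2\|\Sigma\|_F\sqrt{\log(1/\delta)}+2\|\Sigma\|\log(1/\delta)}{n},
\end{equation}
which holds with probability at least $1-\delta$ for Gaussian data. The effective sample size replaces $n$ in the second fraction of \eqref{eq:gauss}. The Frobenius term, which is absorbed by the other two in \eqref{eq:lm}, can then dominate both.

The closest multivariate result that we know is due to Rubtsov \cite[Theorem 3]{rubtsov}. Under a truncated moment condition in the leading eigendirection, he bounds $\|\Sigma\|$ by a trimmed covariance matrix of paired differences and obtains a valid ball, with explicit multipliers that depend on $d$. That theorem concerns coverage and does not identify the optimal radius. Confidence sets based on sample splitting and normal approximation are studied in \cite{kim,takatsu}, and non-asymptotic tests with unknown covariance for Gaussian or bounded data in \cite{blanchard}. In Huber's model with identity covariance and an unknown contamination level, the optimal diameter was recently found in \cite{dgkl}.

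\subsection{Notation}

Throughout, $0<\delta\le e^{-1}$, $L=\log(1/\delta)$ and $0<\alpha\le1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_v=\|\Sigma^{1/2}v\|$. Constants $C$ are absolute, and constants $C_\kappa$ depend only on $\kappa$. A confidence set $\wh C\subseteq\R^d$ is a function of the sample such that the relation $\theta\in\wh C(x_1,\dots,x_n)$ is Borel. Its diameter is $|\wh C|$.

\section{When do confidence sets exist, and how small can they be?}

We separate the truncation level from the confidence level by means of a parameter $k>0$, and put $\tau=k/n$.

\begin{definition}
For a real random variable $\xi$ with mean $0$ and variance $1$, let
\[
\alpha_{n,k}(\xi)=\sup\bigl\{\gamma\ge0:\ \E\,\xi^2\mathbf 1\{\xi^2\le n\gamma/k\}\ge\gamma\bigr\}.
\]
The class $\cP^d_\alpha(n,k)$ consists of the laws on $\R^d$ with finite covariance such that $\alpha_{n,k}(\ip{X-\mu}{v}/\sigma_v)\ge\alpha$ whenever $\sigma_v>0$. A confidence set is \emph{honest} if $\PP(\mu\in\wh C)\ge1-\delta$ for every law in this class.
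\end{definition}

The supremum is attained, because the truncated moment is nondecreasing in $\gamma$. The classes are affine invariant and shrink as $\alpha$ or $k$ grows. The class of \cite{hmn} is $\cP^1_\alpha(n,L)$.

\textbf{Main contribution.} The optimal diameter is described by the two rates
\[
r_G^2(\Sigma)=\frac{\tr\Sigma}{n}+\frac{L}{n\alpha}\|\Sigma\|,
\qquad
r^2(\Sigma)=\frac{\tr\Sigma}{n}+\frac{L}{n\alpha}\Bigl(\|\Sigma\|+\frac{\|\Sigma\|_F}{\sqrt k}\Bigr).
\]

\begin{theorem}\label{thm:main}
\textbf{(i)} Let $\kappa>1$, $k\ge\kappa L$ and $n\alpha\ge C_\kappa k$. There is an honest Euclidean ball $\wh C$, depending only on the data and on $\alpha,k,\delta,\kappa$, such that
\[
\PP\bigl(|\wh C|\le C_\kappa\, r_G(\Sigma)\bigr)\ge1-\delta\quad\text{for every Gaussian law.}
\]
If $d=1$ or $k\ge C_\kappa$, the same ball satisfies
\[
\PP\bigl(|\wh C|\le C_\kappa\, r(\Sigma)\bigr)\ge1-\delta\quad\text{for every law with finite covariance.}
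\]

\textbf{(ii)} Let $\delta\le1/10$, $\alpha\le1/2$, $k\ge L$ and $n\alpha\ge48k$. For every honest $\wh C$ and every covariance matrix $\Sigma\neq0$, there are a Gaussian law $P_G$ and a law $P$, both in $\cP^d_{3/4}(n,k)$ and with covariance $\Sigma$, such that
\[
P_G^{\otimes n}\bigl(|\wh C|\ge r_G(\Sigma)/60\bigr)\ge\tfrac12,
\qquad
P^{\otimes n}\bigl(|\wh C|\ge r(\Sigma)/60\bigr)\ge\tfrac12 .
\]

\textbf{(iii)} Let $k\le n/2$. Suppose that $k\le L$, or that $\alpha\le1/2$ and $n\alpha\le L/2$. Then every honest $\wh C$ satisfies $\PP(|\wh C|=\infty)>\delta$ for some law in $\cP^d_\alpha(n,k)$.
\end{theorem}

\begin{remark}\label{rem:main}
\begin{enumerate}
\item[(a)] Take $\kappa=2$ and $k=C_0L$ with a large absolute constant $C_0$. Then all of part (i) holds with absolute constants as soon as $n\alpha\ge CL$, and $r^2(\Sigma)$ is the rate in the abstract. No relation between $n$ and $d$ is needed.
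\item[(b)] Part (iii) with $d=1$ and $k=L$ shows that \cite[Theorem 2.1(i)]{hmn} does not hold as stated. In the proof of the variance bound there, the Bernstein step needs the number of blocks to be a small multiple of $L$, whereas the Hoeffding step needs a large multiple. Only a constant in the definition is at fault: by part (i), the rate claimed in \cite{hmn} holds for $k=\kappa L$ with any fixed $\kappa>1$. The critical value of $k/L$ is therefore exactly $1$.
\item[(c)] The laws in part (ii) belong to the much smaller class $\cP^d_{3/4}(n,k)$. Hence the impossibility of adapting to $\alpha$, found in \cite{hmn} for $d=1$, applies to both terms of $r^2$ that contain $\alpha$.
\end{enumerate}
\end{remark}

\textbf{Interpretation of the rate.} For $\Sigma=I_d$ and $k=C_0L$,
\[
n\,r^2(I_d)\asymp
\begin{cases}
L/\alpha,& d\le L,\\
\sqrt{dL}/\alpha,& L\le d\le L/\alpha^2,\\
d,& d\ge L/\alpha^2.
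\end{cases}
\]
In the last regime, ignorance of $\Sigma$ costs only a constant factor, however small $\alpha$ is. At $d=L/\alpha$ the value is $L\alpha^{-3/2}$, while the two guesses in the introduction give $L\alpha^{-2}$ and $L\alpha^{-1}$. Table \ref{tab} places the result among earlier ones.

\begin{table}[ht]
\centering
\caption{Order of the optimal squared diameter, with $k=C_0L$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Squared diameter & Reference\\
\midrule
$\Sigma$ known & $\frac{\tr\Sigma}{n}+\frac{\|\Sigma\|L}{n}$ & \cite{lm1}\\ \addlinespace
class $\cP^1_\alpha$ & $\frac{\sigma^2L}{n\alpha}$ & \cite{hmn}; Remark \ref{rem:main}(b)\\ \addlinespace
class $\cP^d_\alpha$, Gaussian data & $\frac{\tr\Sigma}{n}+\frac{\|\Sigma\|L}{n\alpha}$ & Theorem \ref{thm:main}\\ \addlinespace
class $\cP^d_\alpha$, worst case & $\frac{\tr\Sigma}{n}+\frac{\|\Sigma\|_F\sqrt L+\|\Sigma\|L}{n\alpha}$ & Theorem \ref{thm:main}\\ \addlinespace
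finite covariance only & $\infty$ & \cite{bs}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Roadmap of the proof of Theorem \ref{thm:main}.}
\begin{enumerate}
\item \textbf{Reduce to one eigenvalue.} The error of a pilot estimator points in a single direction, which is independent of the remaining data. Measuring its length on those data requires an upper bound on $\|\Sigma\|$ but none on $\tr\Sigma$.
\item \textbf{Bound that eigenvalue through inner products between blocks.} We apply an anti-concentration inequality twice, first in the leading eigendirection and then in a direction built from the data. Each application loses $\sqrt\alpha$. The resulting statistic lies, up to constants, between $\alpha\|\Sigma\|$ and $\|\Sigma\|+\|\Sigma\|_F/\sqrt k$.
\item \textbf{Keep the exponent sharp.} Both applications use nearly the whole sample, so the failure probability is close to $e^{-k}$ on the exponential scale. This permits every $\kappa>1$.
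\item \textbf{Hide an atom behind a spike.} If the covariance is carried by about $k$ observations, a rank-one perturbation of size $\|\Sigma\|_F/\sqrt k$ cannot be detected. The class then allows a rare atom in the same direction with $1/\alpha$ times that variance, and this atom moves the mean.
\end{enumerate}

\section{Lower bounds through hypothesis testing}\label{sec:test}

In this section the assumptions of Theorem \ref{thm:main}(ii) are in force. In particular, $\tau\le1/96$. Call a law \emph{tame} if it is symmetric about the origin, has finite covariance, and satisfies
\[
\E\ip Xv^4\le\frac{(\E\ip Xv^2)^2}{32\tau}\qquad\text{for all }v\in\R^d .
\]
Centered Gaussian laws are tame. The first proposition is a multivariate form of the rare-atom argument of \cite{bs,hmn}.

\begin{proposition}\label{prop:atom}
Every tame law belongs to $\cP^d_{3/4}(n,k)$. If $P$ is tame with covariance $\Gamma$, and $ww^\top\preceq\Gamma$, then every honest $\wh C$ satisfies
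\[
P^{\otimes n}\Bigl(\sqrt{\tfrac{L}{16n\alpha}}\;w\in\wh C\Bigr)\ge1-\sqrt\delta .
\]
\end{proposition}

Applied to the true law, this yields the operator norm term. To obtain the Frobenius term we apply it to other laws, which no test can separate from the true one.

\begin{proposition}\label{prop:spike}
For every covariance matrix $\Sigma\ne0$ there are a tame law $P$ with covariance $\Sigma$ and finitely many tame laws $P_s$ with covariances $\Sigma+w_sw_s^\top$, where
\[
\|w_s\|^2=\frac{\|\Sigma\|_F}{200\sqrt k},
\]
such that the total variation distance between $P^{\otimes n}$ and the average of the $P_s^{\otimes n}$ is at most $0.07$.
\end{proposition}

The proof uses Ingster's second moment method, as in Gaussian covariance testing \cite{caima}. Heavy tails make the relevant sample size $k$ instead of $n$.

\section{On the construction of optimal confidence balls}\label{sec:upper}

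Fix $\kappa>1$ and put $\eps=(1-1/\kappa)/15$. We assume that $k\ge\kappa L$ and $n\alpha\ge k/\eps^2$, that is,
\begin{equation}\label{eq:standing}
(1-15\eps)k\ge L,\qquad \tau\le\eps^2\alpha .
\end{equation}
Fix also $\eta=\eta(\kappa)\in(0,\eps/2]$ with $4\eta\log(2e/\eta)\le\eps^2$.

\subsection{An estimator of the largest eigenvalue}

Let $\Delta_l=X_{2l-1}-X_{2l}$ for $l\le n/2$, and let $\wh\Sigma=n^{-1}\sum_l\Delta_l\Delta_l^\top$. The statistic $\|\wh\Sigma\|$, an untrimmed version of the one in \cite{rubtsov}, will suffice for Gaussian data. For heavy-tailed data we need another one. Set
\[
h=\Bigl\lfloor\frac{\eps}{2\tau}\Bigr\rfloor,\qquad m=2h,\qquad N=\Bigl\lfloor\frac nm\Bigr\rfloor,\qquad
Y_i=\frac1{\sqrt m}\sum_{l=(i-1)h+1}^{ih}\Delta_l\quad(1\le i\le N).
\]
The $Y_i$ are i.i.d.\ and centered, with covariance $\Sigma$. From \eqref{eq:standing} and $k\ge1$ we get
\begin{equation}\label{eq:sizes}
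\eps/2\le m\tau\le\eps,\qquad k\le N\le2k/\eps,\qquad Nm\tau\ge(1-\eps)k .
\end{equation}

\begin{definition}
Suppose that $k\ge1/\eta$, so that $j=\lfloor\eta N\rfloor\ge\eta N/2$. Let $\mathcal S$ be the set of $a\in\{-1,0,1\}^N$ with exactly $j$ nonzero entries. For $a\in\mathcal S$ put $u_a=j^{-1}\sum_ia_iY_i$, and let $\wh s(a)$ be the $j$-th largest of the numbers $|\ip{Y_i}{u_a}|$, $i\notin\supp a$. Define
\[
\widetilde\lambda=\min_{\substack{D\subseteq\{1,\dots,N\}\\ \#D\le j}}\ \max_{\substack{a\in\mathcal S\\ \supp a\cap D=\emptyset}}\wh s(a),
\qquad
\wh\lambda=\min\bigl(\widetilde\lambda,\|\wh\Sigma\|\bigr).
\]
If $k<1/\eta$, put $\wh\lambda=\|\wh\Sigma\|$.
\end{definition}

Only inner products of distinct blocks enter $\widetilde\lambda$. Discarding the diagonal of a Gram matrix to remove the trace is a familiar device: see \cite{chenqin}, and \cite{wang} for a confidence bound with Gaussian data. The lower bound below is in the spirit of the small-ball method \cite{mendelson}.

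\begin{proposition}\label{prop:eig}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] For every law in $\cP^d_\alpha(n,k)$, we have $\PP(\wh\lambda<\eps^4\alpha\|\Sigma\|)\le(1-\eps)\delta$.
\item[(b)] Let $d=1$ or $k\ge1/\eta$. For every law with finite covariance, $\wh\lambda\le C_\kappa(\|\Sigma\|+\|\Sigma\|_F/\sqrt k)$ with probability at least $1-\delta/2$.
\item[(c)] For every Gaussian law, $\wh\lambda\le16\|\Sigma\|+4\tr\Sigma/n$ with probability at least $1-\delta/2$.
\end{enumerate}
\end{proposition}

\subsection{An optimal confidence ball}

Let $J=\lceil L\rceil$, $K=4J+1$ and $b=\lfloor n/(2K)\rfloor$. Take $2K$ disjoint groups of $b$ observations, with averages $Z_1,\dots,Z_K$ and $Z'_1,\dots,Z'_K$. Define
\[
F(x)=\max_{\|v\|\le1}\ \med_{i\le K}\ip{Z_i-x}{v},
\]
and define $F'$ in the same way from the $Z'_i$. Both functions are $1$-Lipschitz and tend to infinity with $\|x\|$. Let $\wh\mu$ be the lexicographically first minimizer of $F$. This is a median-of-means estimator of the type introduced in \cite{lm2}. Our confidence set is the closed ball with center $\wh\mu$ and radius
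\begin{equation}\label{eq:radius}
\wh R=F'(\wh\mu)+\frac6{\eps^3}\sqrt{\frac{\wh\lambda}{\alpha b}} .
\end{equation}
Estimating the loss of a pilot on fresh data goes back at least to \cite{robins}, and projection on a direction determined by the pilot is used in \cite{kim}. Here these ideas ensure that the first term of \eqref{eq:radius}, which carries the trace, is not divided by $\sqrt\alpha$.

\subsection*{Final remarks and future directions}

Theorem \ref{thm:main} determines the optimal diameter up to constants for each covariance matrix. We have not optimized $C_\kappa$, which diverges as $\kappa\downarrow1$, and the optimal diameter when $k/L\downarrow1$ remains open. The statistic $\widetilde\lambda$ is defined by a search over $e^{O_\kappa(k)}$ configurations, and a faster version would be useful. Its analysis relies on the inner product, so other norms will need a different argument.

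\begin{thebibliography}{99}\small
\bibitem{bs} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{blanchard} G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
\bibitem{caima} T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2013.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{chenqin} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 2010.
\bibitem{dllo} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.
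\bibitem{dgkl} I. Diakonikolas, C. Gao, D. M. Kane and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
\bibitem{hmn} I. Hammouda, S. Minsker and M. Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.
\bibitem{kim} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. arXiv:2011.05068.
\bibitem{laurent} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lm1} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.
\bibitem{lm2} G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 2019.
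\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{robins} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 2006.
\bibitem{rubtsov} B. Rubtsov. Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049.
\bibitem{takatsu} K. Takatsu and A. K. Kuchibhotla. Honest inference for stochastic optimization. arXiv:2501.07772.
\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{wang} P. Wang. Two-sample Behrens--Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.
\end{thebibliography}

\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop:atom}}

Let $p=L/(4n)\le\tau/4$. Let $X\sim P$ and $B\sim\mathrm{Bernoulli}(p)$ be independent, and let $Q$ be the law of $X+Bw/\sqrt{4\alpha p}$. Its mean is $\mu_Q=\sqrt{L/(16n\alpha)}\,w$.

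We check that $Q\in\cP^d_\alpha(n,k)$. If $v^\top\Gamma v=0$, then $\ip wv=0$ and the projection of $Q$ on $v$ is degenerate. Otherwise, rescale $v$ so that $A=\ip Xv$ has variance $1$, which gives $|\ip wv|\le1$. The centered projection of $Q$ is $V=A+(B-p)y$ with $y=\ip wv/\sqrt{4\alpha p}$, and
\[
\sigma^2:=\E V^2\le1+\frac1{4\alpha}\le\frac3{4\alpha},\qquad |py|\le\sqrt{\frac{L}{16n\alpha}}\le1 .
\]
If $B=0$ and $A^2\le1/(4\tau)$, then $V^2\le(1+1/(2\sqrt\tau))^2\le3/(4\tau)$. Since $A$ is symmetric,
\begin{align*}
\E V^2\mathbf 1\{V^2\le3/(4\tau)\}
&\ge(1-p)\,\E(A-py)^2\mathbf 1\{A^2\le1/(4\tau)\}\\
&\ge(1-p)\,\E A^2\mathbf 1\{A^2\le1/(4\tau)\}\\
&\ge(1-p)(1-4\tau\E A^4)\ge(7/8)^2>3/4 .
\end{align*}
Hence $\alpha_{n,k}(V/\sigma)\ge3/(4\sigma^2)\ge\alpha$, as required. For $w=0$ we have $\sigma=1$, so the same computation gives $P\in\cP^d_{3/4}(n,k)$.

Finally, $Q\ge(1-p)P$ as measures, so $Q^{\otimes n}\ge e^{-2np}P^{\otimes n}=\sqrt\delta\,P^{\otimes n}$. Honesty at $Q$ yields $P^{\otimes n}(\mu_Q\notin\wh C)\le\sqrt\delta$. \qed

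\subsection{Proof of Proposition \ref{prop:spike}}

Write $\Sigma=\sum_i\lambda_ie_ie_i^\top$ with $\lambda_i>0$ and orthonormal $e_i$. For a vector of signs $s$, put
\[
w_s=\theta\sum_is_i\lambda_ie_i,\qquad \theta^2=\frac1{200\sqrt k\,\|\Sigma\|_F}.
\]
Then $\|w_s\|^2=\theta^2\|\Sigma\|_F^2$ has the stated value. Let $p=96\tau\le1$. Take independent $B\sim\mathrm{Bernoulli}(p)$, $G\sim\mathcal N(0,\Sigma)$ and a uniform sign $\omega$. Let $P$ be the law of $BG/\sqrt p$, and $P_s$ the law of $B(G+\omega w_s)/\sqrt p$. These laws are symmetric and have the stated covariances. They are tame, because $3/p=1/(32\tau)$ and, for every $w$,
\[
\E\ip{G+\omega w}{v}^4=3\sigma_v^4+6\sigma_v^2\ip wv^2+\ip wv^4\le3\bigl(\sigma_v^2+\ip wv^2\bigr)^2 .
\]

Revealing the indicators $B_1,\dots,B_n$ can only increase the total variation distance, and they have the same law in both experiments. Condition on them and let $\nu=\sum_iB_i$. The likelihood ratio $\ell_s$ of $G+\omega w_s$ with respect to $G$ satisfies
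\[
\E\,\ell_s(G)\ell_{s'}(G)=\cosh(\theta^2H)\le e^{\theta^4H^2/2},\qquad H=\sum_is_is'_i\lambda_i .
\]
Let $s,s'$ be independent and uniform, let $g\sim\mathcal N(0,1)$ be independent of them, and put $x=\nu\theta^4\|\Sigma\|_F^2$. If $x\le1/2$, the conditional chi-square divergence of the mixture from the null satisfies
\[
1+\chi^2\le\E e^{\nu\theta^4H^2/2}=\E e^{\sqrt\nu\,\theta^2gH}\le\E e^{xg^2/2}=(1-x)^{-1/2}\le1+x .
\]
The conditional total variation distance is thus at most $\sqrt{2x}$, a bound that is trivial when $x>1/2$. Since $\E\nu=96k$, its average is at most $\sqrt{2\E x}=\sqrt{192}/200<0.07$. \qed

\subsection{Proof of Proposition \ref{prop:eig}}

We may assume that $\Sigma\ne0$. Let $v$ be a unit eigenvector of $\Sigma$ for the eigenvalue $\|\Sigma\|$. In the first two steps the law belongs to $\cP^d_\alpha(n,k)$.

\textbf{1. Lower bound for $\|\wh\Sigma\|$.} Let $T$ be as in Lemma \ref{lem:anti} for $\xi=\ip{X-\mu}v/\sigma_v$, and put $V_l=\min(\ip{\Delta_l}v^2/(\sigma_v^2T^2),1)$. By part (a) of that lemma,
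\[
\sum_l\E V_l\ge(n-1)\tau(1-4\eps)\ge(1-5\eps)k .
\]
As $0\le V_l\le1$, convexity gives $\E e^{-V_l/\eps}\le1-(1-e^{-1/\eps})\E V_l\le e^{-(1-\eps)\E V_l}$. By Markov's inequality and \eqref{eq:standing},
\[
\PP\Bigl(\sum_lV_l\le\eps^2k\Bigr)\le e^{\eps k-(1-6\eps)k}\le\delta e^{-8\eps k}.
\]
Outside this event, $\|\wh\Sigma\|\ge v^\top\wh\Sigma v\ge\sigma_v^2T^2\eps^2\tau\ge\eps^2\alpha\|\Sigma\|$. Since $e^{-8\eps}\le1-\eps$, this proves (a) when $k<1/\eta$.

\textbf{2. Lower bound for $\widetilde\lambda$.} Let $k\ge1/\eta$. Say that block $i$ \emph{detects} $u\in\R^d$ if $|\ip{Y_i}u|\ge\eps^2\sqrt\alpha\,\sigma_u$. For fixed $u$, this has probability at least $\rho=(1-11\eps)m\tau$. The claim is trivial if $\sigma_u=0$. Otherwise it follows from Lemma \ref{lem:anti}(b), in which $T^2/m\ge\alpha/(m\tau)\ge\alpha$.

Let $\mathcal E$ be the event that at least $2j$ blocks detect $v$ and that, for every $a\in\mathcal S$, at least $j$ blocks outside $\supp a$ detect $u_a$. If one of these requirements fails, some $N-2j$ of the blocks concerned all fail to detect the vector in question. The blocks outside $\supp a$ are independent of $u_a$. Therefore
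\[
\PP(\mathcal E^c)\le\left[\binom N{2j}+2^j\binom Nj\binom{N-j}j\right]e^{-\rho(N-2j)}
\le\Bigl(\frac{2eN}j\Bigr)^{2j}e^{-\rho(N-2j)} .
\]
The function $x\log(2e/x)$ increases on $(0,1)$. By \eqref{eq:sizes} and the choice of $\eta$,
\begin{gather*}
2j\log(2eN/j)\le2N\eta\log(2e/\eta)\le\eps k,\\
\rho(N-2j)\ge(1-11\eps)(1-\eps)^2k\ge(1-13\eps)k .
\end{gather*}
Hence $\PP(\mathcal E^c)\le e^{-(1-14\eps)k}\le\delta e^{-\eps k}$.

Suppose that $\mathcal E$ occurs, and let $\#D\le j$. Choose $j$ blocks outside $D$ that detect $v$. Put $a_i=\operatorname{sign}\ip{Y_i}v$ for these blocks and $a_i=0$ for the others. Then $\ip{u_a}v\ge\eps^2\sqrt{\alpha\|\Sigma\|}$, and
\[
\wh s(a)\ge\eps^2\sqrt\alpha\,\sigma_{u_a}\ge\eps^2\sqrt{\alpha\|\Sigma\|}\;\ip{u_a}v\ge\eps^4\alpha\|\Sigma\| .
\]
Thus $\widetilde\lambda\ge\eps^4\alpha\|\Sigma\|$. Since $\eps k\ge\eps/\eta\ge2$, the failure probabilities in Steps 1 and 2 add up to at most $2e^{-2}\delta\le(1-\eps)\delta$. This completes the proof of (a).

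\textbf{3. Upper bound under finite covariance.} Let $k\ge1/\eta$, and put $M=(6e^3)^{1/\eta}$. Given $u_a$, the events $|\ip{Y_i}{u_a}|>M\sigma_{u_a}$, $i\notin\supp a$, are independent. Each has probability at most $M^{-2}$ by Chebyshev's inequality. Since $2j\ge\eta N$ and $N\ge L\ge1$,
\[
\PP\bigl(\exists a\in\mathcal S:\ \wh s(a)>M\sigma_{u_a}\bigr)\le3^N2^NM^{-2j}\le e^{-3N}\le\delta/4 .
\]
Next apply Lemma \ref{lem:trim} with $q=\lceil M^2\rceil$ to the vectors $\Sigma^{1/2}Y_i$, whose covariance is $\Sigma^2$. Except with probability $4q^{-j}\le e^{-3N}\le\delta/4$, there is a set $D$ with $\#D\le j$ such that every $a\in\mathcal S$ supported outside $D$ satisfies
\[
\sigma_{u_a}=\frac1j\Bigl\|\sum_ia_i\Sigma^{1/2}Y_i\Bigr\|
\le\frac{q^2}j\bigl(N\|\Sigma\|+2\sqrt N\|\Sigma\|_F\bigr)
\le\frac{2q^2}\eta\Bigl(\|\Sigma\|+\frac{2\|\Sigma\|_F}{\sqrt k}\Bigr).
\]
Using this $D$ in the definition of $\widetilde\lambda$ proves (b) for $k\ge1/\eta$. If $d=1$ and $k<1/\eta$, then $\E\wh\lambda\le\|\Sigma\|$. Markov's inequality gives $\wh\lambda\le2e^L\|\Sigma\|\le2e^{1/\eta}\|\Sigma\|$ with probability at least $1-\delta/2$.

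\textbf{4. Upper bound for Gaussian data.} Here $\wh\Sigma$ has the law of $(2/n)\Sigma^{1/2}GG^\top\Sigma^{1/2}$, where $G$ is a $d\times\lfloor n/2\rfloor$ standard Gaussian matrix. Chevet's inequality and Gaussian concentration \cite[Chapters 1 and 3]{lt} give
\[
\|\Sigma^{1/2}G\|\le\sqrt{\tr\Sigma}+\sqrt{\|\Sigma\|}\,\bigl(\sqrt{n/2}+\sqrt{2t}\bigr)
\]
with probability at least $1-e^{-t}$. Taking $t=\log(2/\delta)\le n/2$ proves (c). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{1. Part (i): coverage.} Take $C_\kappa\ge\max(\eps^{-2},\eta^{-1})$, so that \eqref{eq:standing} holds. Then $n\ge225L$ and $K\le5J\le10L$, whence $b\ge n/(4K)\ge n/(40L)$.

Condition on $Z_1,\dots,Z_K$, and let $v$ be a unit vector with $\ip{\mu-\wh\mu}v=\|\mu-\wh\mu\|$. Then
\[
F'(\wh\mu)\ge\|\mu-\wh\mu\|+\med_i\ip{Z'_i-\mu}v .
\]
The $K$ terms in the median are conditionally independent. By Chebyshev's inequality, each is smaller than $-(6/\eps)\sqrt{\|\Sigma\|/b}$ with probability at most $(\eps/6)^2$. The median is therefore smaller than this value with probability at most $2^K(\eps/6)^K\le\eps\delta$. Outside this event and the event in Proposition \ref{prop:eig}(a), we have $\|\mu-\wh\mu\|\le\wh R$. A union bound proves honesty. It requires no independence between $\wh\lambda$ and the other statistics.

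\textbf{2. Part (i): diameter.} For $x\neq y$, use the direction $(y-x)/\|y-x\|$ in $F(x)$ and its negative in $F(y)$. This gives $F(x)+F(y)\ge\|x-y\|$. Hence $\|\wh\mu-\mu\|\le2F(\mu)$ and
\[
F'(\wh\mu)\le F'(\mu)+2F(\mu).
\]
Apply Lemma \ref{lem:trim} to the $K$ vectors $Z_i-\mu$, with $q=100$ and with $J$ in place of $j$. The failure probability is at most $4\cdot100^{-J}\le\delta/4$. If a median of $K$ numbers equals $t\ge0$, at least $2J+1$ of them are at least $t$, and at least $J$ of these have indices outside the deleted set. Consequently,
\[
F(\mu)\le\frac{10^4}{J\sqrt b}\bigl(K\sqrt{\|\Sigma\|}+2\sqrt{K\tr\Sigma}\bigr)\le C\sqrt{\frac{\tr\Sigma+L\|\Sigma\|}n}.
\]
The same argument applies to $F'(\mu)$. So, with probability at least $1-\delta/2$,
\[
\wh R^2\le C\,\frac{\tr\Sigma+L\|\Sigma\|}n+C_\kappa\frac{L\wh\lambda}{n\alpha}.
\]
Proposition \ref{prop:eig}(b) now gives the bound $C_\kappa r(\Sigma)$. Proposition \ref{prop:eig}(c) and $L\le n\alpha$ give the bound $C_\kappa r_G(\Sigma)$.

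\textbf{3. Part (ii).} By Proposition \ref{prop:atom} and translation invariance, all tame laws and all Gaussian laws lie in $\cP^d_{3/4}(n,k)\subseteq\cP^d_\alpha(n,k)$. We treat the three terms of $r^2$ in turn.

\emph{The trace term.} Draw $\mu\sim\mathcal N(0,\Sigma/n)$, and then draw the sample from $\mathcal N(\mu,\Sigma)$. The posterior is Gaussian with covariance $\Sigma/(2n)$. For every $x\in\R^d$ and $t>0$,
\[
\E\bigl[e^{-t\|\mu-x\|^2}\mid X_1,\dots,X_n\bigr]\le\det(I+t\Sigma/n)^{-1/2}\le(t\tr\Sigma/n)^{-1/2}.
\]
Put $\varrho^2=\tr\Sigma/(100n)$ and $t=\varrho^{-2}$. Every ball of radius $\varrho$, and hence every set of diameter less than $\varrho$, has posterior probability at most $e/10$. On average over the prior, $\PP(|\wh C|<\varrho)\le\delta+e/10<1/2$. Thus $|\wh C|^2\ge\tr\Sigma/(100n)$ with probability at least $1/2$ under some $\mathcal N(\mu,\Sigma)$.

\emph{The operator norm term.} Apply Proposition \ref{prop:atom} to $\mathcal N(0,\Sigma)$, with $w$ a leading eigenvector of length $\sqrt{\|\Sigma\|}$. With probability at least $1-\delta-\sqrt\delta>1/2$, the set $\wh C$ contains both $0$ and $\sqrt{L/(16n\alpha)}\,w$. In that case $|\wh C|^2\ge L\|\Sigma\|/(16n\alpha)$.

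\emph{The Frobenius term.} Take $P$ and $P_s$ from Proposition \ref{prop:spike}. Consider the event that $\wh C$ contains at least one of the points $\sqrt{L/(16n\alpha)}\,w_s$. By Proposition \ref{prop:atom}, it has probability at least $1-\sqrt\delta$ under every $P_s^{\otimes n}$, and hence at least $0.93-\sqrt\delta$ under $P^{\otimes n}$. Also $P^{\otimes n}(0\in\wh C)\ge1-\delta$. Since $0.93-\sqrt\delta-\delta>1/2$,
\[
P^{\otimes n}\Bigl(|\wh C|^2\ge\frac{L\|\Sigma\|_F}{3200\,n\alpha\sqrt k}\Bigr)\ge\frac12 .
\]
For $P_G$, take the law that gives the larger of the first two bounds. For the second assertion, take the law that gives the largest of all three. Both assertions follow, since $100+16+3200\le60^2$.

\textbf{4. Part (iii).} For $x\ne0$, let $Q_x$ be the law of $Bx/p$, where $B\sim\mathrm{Bernoulli}(p)$. Its mean is $x$. For each nondegenerate standardized projection $\xi$, the square $\xi^2$ equals $p/(1-p)$ when $B=0$ and $(1-p)/p$ when $B=1$.

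If $k\le L$, take $p=\tau/(1+\tau)$. Then $\xi^2\le1/\tau$ always, so $\alpha_{n,k}(\xi)=1$. Moreover, $(1-p)^n=(1+\tau)^{-n}>e^{-k}\ge\delta$.

If $\alpha\le1/2$ and $n\alpha\le L/2$, take $p=\alpha$. Then $p/(1-p)\le\alpha/\tau$, and the event $B=0$ contributes $\alpha$ to $\E\xi^2$. So $\alpha_{n,k}(\xi)\ge\alpha$. Moreover, $(1-p)^n>e^{-2n\alpha}\ge\delta$.

In either case every $Q_x$ belongs to $\cP^d_\alpha(n,k)$ and gives the sample $(0,\dots,0)$ probability greater than $\delta$. Honesty forces $x\in\wh C(0,\dots,0)$ for every $x\ne0$. Hence $|\wh C|=\infty$ with probability greater than $\delta$ under each $Q_x$. \qed

\section{Auxiliary results}

The first lemma is proved by averaging characteristic functions, in the manner of Esseen's concentration inequality. The leading factor in (b) must be close to $1$ for Theorem \ref{thm:main} to cover every $\kappa>1$.

\begin{lemma}\label{lem:anti}
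Let $0<\eps\le1/15$ and $\tau\le\eps^2\alpha$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $0$, variance $1$ and $\gamma:=\alpha_{n,k}(\xi)\ge\alpha$. Put $T=\sqrt{\gamma/\tau}$.
\begin{enumerate}
\item[(a)] $\E\min\bigl((\xi_1-\xi_2)^2/T^2,1\bigr)\ge2\tau(1-4\eps)$.
\item[(b)] If $m=2h$ is an even integer with $\eps/2\le m\tau\le\eps$, then
\[
\PP\Bigl(\Bigl|\sum_{l=1}^h(\xi_{2l-1}-\xi_{2l})\Bigr|>\eps^2T\Bigr)\ge(1-11\eps)m\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta=\xi/T$ and $\zeta_i=\xi_i/T$, so that $\E\zeta^2\le\eps^2$. Let $\bar\zeta$ be the projection of $\zeta$ onto $[-1,1]$, and put $\beta=\E\bar\zeta^2$. By the definition of $\gamma$, we have $\tau=\gamma/T^2\le\beta\le\eps^2$. As $\E\zeta=0$,
\[
(\E\bar\zeta)^2\le\bigl(\E|\zeta|\mathbf 1\{|\zeta|>1\}\bigr)^2\le\E\zeta^2\cdot\PP(|\zeta|>1)\le\eps^2\beta .
\]
For $x,y\in[-1,1]$ we have
\[
\min\bigl((x-y)^2,1\bigr)\ge(x-y)^2-3|xy|(|x|+|y|).
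\]
This is clear if $|x-y|\le1$. Otherwise $|x|+|y|>1$, and $(x-y)^2-1\le x^2y^2+2|xy|\le3|xy|$. Projection onto $[-1,1]$ does not increase distances, and $\E|\bar\zeta|\le\eps$. The expectation in (a) is therefore at least
\[
2\beta-2\eps^2\beta-6\eps\beta\ge2\tau(1-4\eps).
\]

(b) Let $S=\sum_{l\le h}(\zeta_{2l-1}-\zeta_{2l})$ and $p=\PP(|S|>\eps^2)$. We may assume that $p\le\eps$, since $m\tau\le\eps$. Put
\[
\psi(t)=1-\E\cos\bigl(t(\zeta_1-\zeta_2)\bigr)=1-|\E e^{it\zeta}|^2,\qquad
\Psi(t)=1-\E\cos(tS)=1-(1-\psi(t))^h .
\]
For $|t|\le2/\sqrt\eps$ we have $\Psi(t)\le2p+t^2\eps^4/2\le3\eps$. Thus
\begin{equation}\label{eq:cf}
h\psi(t)\le-\log(1-\Psi(t))\le\frac{\Psi(t)}{1-3\eps}.
\end{equation}
Let $U$ be the sum of two independent uniform variables on $[-\eps^{-1/2},\eps^{-1/2}]$, and put
\[
g(x)=1-\E\cos(Ux)=1-\Bigl(\frac{\sin(x/\sqrt\eps)}{x/\sqrt\eps}\Bigr)^2 .
\]
Then $g(x)\le\min(1,x^2/(3\eps))$, because $\E U^2=2/(3\eps)$. In the other direction we use $\sin^{-2}y\ge y^{-2}+1/3$. For $0<|y|<\pi$ this follows from the Laurent series, whose coefficients are nonnegative, and for $|y|\ge\pi$ it is trivial. It gives
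\[
g(x)\ge\frac{x^2}{3\eps+x^2}\ge(1-3\eps)\min(x^2,1).
\]
Averaging \eqref{eq:cf} over $t=U$ and using (a), we obtain
\[
(1-3\eps)^2(1-4\eps)\,m\tau\le\E g(S)\le p+\eps^3/3 .
\]
The left side is at least $(1-10\eps)m\tau$, and $\eps^3/3\le\eps m\tau$. This proves (b).
\end{proof}

The second lemma is a standard type of consequence of Talagrand's inequality for control by several points \cite[Theorem 3.1.1]{talagrand}, which reads as follows. For a product probability measure on $\Omega^N$, a measurable set $A$ and an integer $q\ge2$, let
\[
f(x)=\min_{y^1,\dots,y^q\in A}\#\bigl\{i:\ x_i\notin\{y^1_i,\dots,y^q_i\}\bigr\}.
\]
Then $\PP(f\ge j)\le q^{-j}\PP(A)^{-q}$.

\begin{lemma}\label{lem:trim}
Let $W_1,\dots,W_N$ be i.i.d.\ centered random vectors with covariance $\Gamma$, and let $q\ge2$ and $j\ge1$ be integers. With probability at least $1-4q^{-j}$, there is a set $D$ of at most $j$ indices such that
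\[
\sup_{\|v\|\le1}\sum_{i\notin D}|\ip{W_i}v|\le q^2\bigl(N\sqrt{\|\Gamma\|}+2\sqrt{N\tr\Gamma}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Phi(x)=\sup_{\|v\|\le1}\sum_{i\le N}|\ip{x_i}v|$ and $W=(W_1,\dots,W_N)$. With independent uniform signs $\omega_i$, symmetrization and the contraction principle \cite{lt} give
\[
\E\Phi(W)\le N\sqrt{\|\Gamma\|}+2\,\E\Bigl\|\sum_i\omega_iW_i\Bigr\|\le N\sqrt{\|\Gamma\|}+2\sqrt{N\tr\Gamma}=:E_0 .
\]
By Markov's inequality, the set $A=\{\Phi\le qE_0\}$ has probability at least $1-1/q$. Also $(1-1/q)^{-q}\le4$. By Talagrand's inequality, with probability at least $1-4q^{-j}$ there are $y^1,\dots,y^q\in A$ such that $W_i\in\{y^1_i,\dots,y^q_i\}$ for all $i$ outside a set $D$ of at most $j$ indices. The supremum in the statement is then at most $\sum_{l\le q}\Phi(y^l)\le q^2E_0$.
\end{proof}

\end{document}
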